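# Loss of Rank in the Smoothing of Constraints on Lipschitz Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papi and Sbaraglia proved that a set-valued map defined by $j$ Lipschitz constraints on a compact $d$-dimensional manifold is Lipschitz continuous if a rank condition holds in some Lipschitz atlas. We determine how far this condition is from its smooth counterpart. For fixed $d-j\ge0$ and large $j$, we construct a system on a smooth manifold which satisfies the condition, while every $C^1$ system uniformly close to it loses $\sqrt j-O(1)$ units of rank at some feasible point. This bound is optimal up to the $O(1)$ term. If $d-j\ge5$, the loss can be made to persist in every smooth structure; if $d-j\le3$, it cannot. We also show that, for $j=d$, the condition can be met at every point of the sphere $S^d$ only if $d=1,3,7$.

## 1 Introduction

We consider the feasible sets

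$$U(x):=\{u\in\mathcal M:\ c(u,x)\in C\},\qquad x\in X, \tag{1.1}$$

where $\mathcal M\subset\mathbb R^n$ is a compact Lipschitz manifold of dimension $d$, the map $c$ is Lipschitz with values in $\mathbb R^j$, and $C\subset\mathbb R^j$. Papi and Sbaraglia [19, Theorem 3.2] proved that $U$ is Lipschitz in the Hausdorff metric if $X$ is convex, the values of $U$ are non-empty, and a uniform rank condition holds at the feasible points. The condition asks for an invertible $j\times j$ block in a generalized Jacobian computed in the charts of a Lipschitz atlas.

It is natural to try to improve this theorem by removing the atlas. One would like to replace a regular system by a nearby smooth regular system, or at least by one whose rank can be read in smooth charts. We prove a sharp lower bound on the rank which any such replacement must lose.

For a continuous map from a smooth manifold of dimension $d=j+r$ to $\mathbb R^j$, transversality gives smooth approximations whose corank $k$ satisfies $k(k+r)\le d$. Thus no system loses more than about $\sqrt j$ units of rank. Theorem 3.1 shows that, for every $r\ge0$, systems satisfying all the hypotheses of [19] attain this bound up to $O(1)$. For $r\ge5$ they can do so in every smooth structure at once. For $r\le3$ a change of smooth structure near the feasible sets always removes the loss.

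We also ask how many constraints can be regular at every point of a given smooth manifold. If either the charts or the constraints are $C^1$, one can always reach $d-\lfloor\sqrt d\rfloor$. In infinitely many dimensions we find a manifold on which this is the exact limit, although Lipschitz charts and Lipschitz constraints together reach $d$. Both kinds of nonsmoothness allowed in [19] are therefore essential. They do not remove every obstruction: on $S^d$ the value $d$ is reached only for $d=1,3,7$ (Theorem 3.3).

In smooth charts, Clarke's rank condition [3] survives mollification. Kondo and Tanaka [14] and Kondo [13] used this to approximate nonsingular Lipschitz maps by immersions and by fibrations. Analytic conditions for smoothing the manifold itself are given by Heinonen and Keith [9].

The closest negative result is Milnor's theorem [17] that the tangent bundle is not a piecewise linear invariant. It already implies that some rank can be lost. Its consequences for the number of independent vector fields were developed by Roitberg [20] and by Crowley and Zvengrowski [4]. Our first construction uses Milnor's bundles over Moore spaces as building blocks. Our second rests on the theorem of Galatius and Randal-Williams [7], which followed the work of Weiss [22], that topological Pontryagin classes satisfy no relations. Degenerate Jacobians are detected by Ronga's formula [21]. The contribution here is the construction of regular constraint systems on which these obstructions reach the limit set by transversality.

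Section 2 gives the definitions and the results quoted from the literature. Section 3 states the main theorems and derives them from a theorem on fibrations and a lemma on bundle maps. These two statements are proved in Section 4.

## 2 Generalized Jacobians and Characteristic Classes

Manifolds have no boundary unless we say otherwise. A Lipschitz atlas on a compact manifold $\mathcal M\subset\mathbb R^n$ is a finite family of bi-Lipschitz maps $\psi_\beta$, from open sets $W_\beta$ covering $\mathcal M$ onto open subsets of $\mathbb R^d$. For a Lipschitz map $f:\mathcal M\to\mathbb R^j$, the generalized Jacobian of [19] is

$$\partial^{\mathcal M}f(u):=\operatorname{co}\bigcup_{\beta:\,u\in W_\beta}\partial(f\circ\psi_\beta^{-1})(\psi_\beta(u)), \tag{2.2}$$

where $\partial$ is Clarke's Jacobian. We use its upper semicontinuity, the mean value theorem and the inverse function theorem [3, 2.6.2, 2.6.5, 7.1.1].

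On a smooth manifold $O$, a locally Lipschitz map $g$ also has an *intrinsic* Jacobian $\partial g(u)\subset\operatorname{Hom}(T_uO,\mathbb R^j)$, which can be computed in any one smooth chart. It equals $\{Dg(u)\}$ when $g$ is $C^1$.

**Definition 2.1** *A set $I$ of $j$ columns is **admissible** for $f$ at $u$ if the square submatrix $P_I$ is invertible for every $P\in\partial^{\mathcal M}f(u)$. The map $f$ is **regular at** $u$ if such a set exists. It is **regular over** a compact set $K\subset f(\mathcal M)$ if it is regular at every $u\in f^{-1}(K)$, and $\|P_I^{-1}\|$ is bounded over all these $u$, all admissible $I$ and all $P\in\partial^{\mathcal M}f(u)$.*

Suppose that $f$ is regular over $K$, and put $c(u,x)=f(u)-x$. The hypotheses of [19, Theorem 3.2] then hold whenever $X$ is convex, $C$ is closed and non-empty, and $X+C\subset K$. If $K$ is a connected domain with smooth boundary, [19, Remark 3.6] also covers the choice $C=\{0\}$, $X=K$.

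**Definition 2.2** *The number $\rho(\mathcal M)$ is the largest $j$ for which, in some Lipschitz atlas, every point of $\mathcal M$ is a regular point of some Lipschitz map $f:\mathcal M\to\mathbb R^j$. The map may depend on the point. For smooth $\mathcal M$, the number $\rho_1(\mathcal M)$ is defined in the same way, with the further requirement that either all the charts or all the maps $f$ be $C^1$.*

**Theorem 2.3** *(Cellina, see [2]) Let $\mathcal H$ be a compact subset of a vector bundle over a compact manifold, meeting every fibre in a non-empty convex set. Then every neighbourhood of $\mathcal H$ contains the image of a continuous section.*

**Lemma 2.4** *Let $B$ be a compact Riemannian manifold of dimension $j$, let $\Phi:B\times\mathbb R^j\to TB$ be a continuous bundle map, and let $\delta>0$. There is a finite atlas of smooth bi-Lipschitz charts $\chi_i$ such that $\|D\chi_i(z)^{-1}-\Phi(z)\|<\delta$ on the domain of $\chi_i$.*

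**Proof.** At each point $z$, choose an isomorphism within $\delta/2$ of $\Phi(z)$, and a chart whose inverse has this derivative. Restrict the chart to a small neighbourhood of $z$, and pass to a finite subcover. ∎

We now state the topological results that we need. We write PL for piecewise linear. The spaces $BO$, $BPL$ and $BG$ classify stable vector bundles, stable PL microbundles and stable spherical fibrations, and a letter $S$ indicates the oriented version.

**Theorem 2.5** *([10], [17]) Let $E$ be a compact PL manifold whose tangent microbundle is stably isomorphic to the PL microbundle underlying a vector bundle $\xi$. Then $E$ has a compatible smooth structure in which $TE$ is stably isomorphic to $\xi$.*

Compatibility means that the identity is a smooth embedding on each simplex of some subdivision. In particular, the identity between the polyhedron and the smooth manifold is bi-Lipschitz.

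**Proposition 2.6** *(Bott, Serre, Kervaire–Milnor; see [11], [16]) Let $b\ge2$.*

- *$\pi_{4b}(BO)\cong\mathbb Z$. The Pontryagin number $p_b$ of a generator is $\pm(2b-1)!$ or $\pm2(2b-1)!$.*
- *$\pi_{4b}(BG)$ is finite, and has no $\ell$-torsion for primes $\ell$ with $2\ell-3>4b-1$.*
- *$\pi_{4b}(G/PL)\cong\mathbb Z$. The image of $\pi_{4b}(G/O)$ in it has index $|bP_{4b}|$, which is a multiple of $2^{2b-1}-1$.*
- *$PL/O$ is simply connected and has finite homotopy groups.*

**Theorem 2.7** *([7]) For $r\ge5$, the Pontryagin classes $p_1,p_2,\dots$ are algebraically independent in $H^*(BSPL(r);\mathbb Q)$.*

The theorem is stated in [7] for $BTop(r)$. The present form follows because rational cohomology injects into that of a double cover, and $Top(r)/PL(r)\simeq K(\mathbb Z/2,3)$ for $r\ge5$ [12].

We close the section with three further facts and one notation.

- Rational Pontryagin classes of manifolds are invariant under homeomorphisms (Novikov; see [12]).

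- Every PL microbundle of rank $r$ over a compact polyhedron is the germ, along a section, of a PL bundle with fibre $S^r$ [15]. By the Alexander trick, every PL sphere bundle bounds a PL disc bundle.

- If $Y$ is connected, the Hurewicz homomorphism of its suspension $SY$ is rationally surjective in positive degrees [6, Theorem 24.5].

- For a vector bundle $V$ and integers $1\le a\le b$, we put
$$\Delta_{a,b}(V):=\det\big(p_{b-s+t}(V)\big)_{1\le s,t\le a}. \tag{2.3}$$
This class has degree $4ab$ and depends only on the stable class of $V$. As a polynomial in the $p_i$ it is non-zero, since $p_b^a$ has coefficient $1$. Coefficients are always taken in a field of characteristic different from $2$, so the Whitney sum formula holds.

## 3 The Loss of Rank

The main result is the following lower bound.

**Theorem 3.1** *Let $r\ge0$ and $a\ge2$ be integers, and put $b=a+\lceil r/2\rceil$. Assume one of the following:*

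*(A) $j\ge4ab+3a+1$;*

*(B) $r\ge5$ and $j\ge4ab+1$.*

*Then there exist a compact connected smooth manifold $\mathcal M\subset\mathbb R^n$ of dimension $d=j+r$, a Lipschitz atlas on it, a Lipschitz map $f:\mathcal M\to\mathbb R^j$, and a compact connected smooth hypersurface $N\subset\mathbb R^j$ with a closed tubular neighbourhood $K$ of radius $\varepsilon>0$, such that:*

*i) $f$ is regular over $K$.*

*ii) For every Lipschitz map $g:\mathcal M\to\mathbb R^j$, there is a point $u\in f^{-1}(N)$ at which the intrinsic Jacobian $\partial g(u)$ contains an element of rank at most $j-2a$.*

*iii) If $g$ is $C^1$ and $\sup|g-f|<\varepsilon$, then $x\mapsto g^{-1}(x)$ is not a Lipschitz map from $K$ to the non-empty compact subsets of $\mathbb R^n$.*

*iv) $\rho(\mathcal M)\ge j$ and $\rho_1(\mathcal M)\le d-2a$.*

*In case (B), assertion ii) holds for every smooth structure on an open neighbourhood of $f^{-1}(N)$, and for every map $g$ which is locally Lipschitz in that structure.*

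The next statement shows that there is almost no room for improvement.

**Proposition 3.2** *i) If $k\ge0$ and $(k+1)(k+1+r)>j+r$, then every continuous map from a compact smooth manifold of dimension $j+r$ to $\mathbb R^j$ is a uniform limit of smooth maps of rank at least $j-k$ everywhere.*

*ii) Let $\mathcal M$ be a compact Lipschitz manifold of dimension $j+r$ with $r\le3$, and let $f$ be regular over $K$. Then some neighbourhood of $f^{-1}(K)$ has a smooth structure in which $f$ is a smooth submersion.*

For fixed $r$ and large $j$, the largest $a$ allowed in Theorem 3.1 satisfies $2a=\sqrt j+O(1)$, while Proposition 3.2 applies with $k=\lfloor\sqrt{j+r}\rfloor$. For the smallest $j$ allowed in (B), or in (A) with $r$ even, the proposition applies with $k=2a$. In these cases the two bounds coincide.

**Theorem 3.3** *i) For a compact smooth manifold $\mathcal M$ of dimension $d$, the number $\rho_1(\mathcal M)$ is the largest $j$ such that some continuous bundle map $\mathcal M\times\mathbb R^d\to T\mathcal M$ has rank at least $j$ everywhere. In particular, $\rho_1(\mathcal M)\ge d-\lfloor\sqrt d\rfloor$.*

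*ii) For every $d=4a^2+3a+1$ with $a\ge2$, there is a compact smooth manifold of dimension $d$ with*
$$\rho(\mathcal M)=d,\qquad\rho_1(\mathcal M)=d-\lfloor\sqrt d\rfloor .$$

*iii) Let $\mathcal M$ be a compact Lipschitz manifold of dimension $d$, homeomorphic to a smooth manifold $\mathcal M'$. If $\rho(\mathcal M)=d$, then the unit tangent bundle of $\mathcal M'$ is fibre homotopy trivial. Moreover, $\rho(S^d)=d$ for $d=1,3,7$, and $\rho(S^d)=d-1$ for all other $d\ge1$.*

The proof of Theorem 3.1 uses fibrations whose total spaces have Pontryagin classes that no smooth fibration with the same base and fibre dimension could have.

**Theorem 3.4** *Under (A) or (B), there exist a compact connected smooth hypersurface $N\subset\mathbb R^j$, a compact connected oriented smooth manifold $E$ of dimension $j-1+r$, and a surjective Lipschitz map $q:E\to N$, such that:*

*i) Near each point of $E$ there is a map $\eta$ with values in $\mathbb R^r$ for which $(q,\eta)$ is a bi-Lipschitz homeomorphism onto an open subset of $N\times\mathbb R^r$.*

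*ii) $\Delta_{a,b}(TE)\ne0$. The coefficient field is $\mathbb F_\ell$, for some odd prime $\ell$, in case (A), and $\mathbb Q$ in case (B).*

We also need the following consequence of Ronga's formula [21].

**Lemma 3.5** *Let $V$ be an oriented vector bundle of rank $d$ over a compact manifold $\Sigma$, and let $2a\le j\le d\le j+2(b-a)$. If some continuous bundle map $V\to\Sigma\times\mathbb R^j$ has rank greater than $j-2a$ everywhere, then $\Delta_{a,b}(V)=0$.*

Theorem 3.4 and Lemma 3.5 are proved in Section 4.

**Proof of Theorem 3.1.** Take $q:E\to N$ from Theorem 3.4, and put

$$\mathcal M:=E\times S^1,\qquad B:=N\times S^1,\qquad \bar q:=q\times\mathrm{id}:\mathcal M\to B .$$

We embed $\mathcal M$ smoothly in some $\mathbb R^n$.

**First part (the atlas and the constraint).** Let $\nu$ be a unit normal field on $N$. The map $(w,t)\mapsto w+t\nu(z)$ is an isometry from $T_{(z,\theta)}B$ onto $\mathbb R^j$. Apply Lemma 2.4 to the inverses of these isometries, with $\delta=1/2$. We obtain charts $\chi_i$ on $B$ such that, at each point, every convex combination $Q$ of the maps $(D\chi_i)^{-1}$ defined there is invertible, with $\|Q^{-1}\|\le2$.

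By Theorem 3.4 i), finitely many bi-Lipschitz charts of the form $\psi=(\chi_i\circ\bar q,\eta)$ cover $\mathcal M$. We take them as the atlas. If $h:B\to\mathbb R^j$ is smooth, then

$$h\circ\bar q\circ\psi^{-1}(y,w)=h(\chi_i^{-1}(y)),\qquad (y,w)\in\mathbb R^j\times\mathbb R^r .$$

Hence every element of $\partial^{\mathcal M}(h\circ\bar q)(u)$ has the form

$$\big[\,Dh(\bar q(u))\,Q,\ 0\,\big],\qquad \|Q^{-1}\|\le2 . \tag{3.4}$$

When $Dh(\bar q(u))$ is invertible, the first $j$ columns are admissible, and no other set of columns is. Such an $h$ exists for every $u$, so $\rho(\mathcal M)\ge j$.

Choose $\varepsilon$ so small that $N$ has a tubular neighbourhood of radius $3\varepsilon$, and define

$$h(z,\theta):=z+2\varepsilon\sin\theta\;\nu(z),\qquad f:=h\circ\bar q . \tag{3.5}$$

The set $h^{-1}(K)=\{|\sin\theta|\le1/2\}$ is compact and is mapped onto $K$, and $Dh$ is invertible on it. By (3.4), $f$ is regular over $K$. This proves i).

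**Second part (the lower bound).** The set $\Sigma:=E\times\{0\}$ lies in $f^{-1}(N)$. The bundle $V:=T\mathcal M|_\Sigma=TE\oplus\mathbb R$ is oriented, and

$$\Delta_{a,b}(V)\ne0 . \tag{3.6}$$

Suppose that every element of $\partial g(u)$ has rank greater than $j-2a$, for all $u\in\Sigma$. These sets form a compact subset of $\operatorname{Hom}(V,\mathbb R^j)$ with non-empty convex fibres, and the rank inequality is an open condition. Theorem 2.3 gives a continuous bundle map $V\to\Sigma\times\mathbb R^j$ of rank greater than $j-2a$. Since $d-j=r\le2(b-a)$, Lemma 3.5 contradicts (3.6). This proves ii).

In case (B), the class in (3.6) is rational. It is therefore the same for every smooth structure on a neighbourhood of $\Sigma$. Orientability is also unchanged, so the argument applies to each of these structures.

**Conclusions.** Let $g$ be as in iii), and let $u$ be given by ii). Then $x:=g(u)$ is an interior point of $K$. Choose a unit vector $\omega$ orthogonal to the range of $Dg(u)$. If the level sets of $g$ were Lipschitz on $K$, there would be points $u_t$ with $g(u_t)=x+t\omega$ and $|u_t-u|=O(t)$ as $t\downarrow0$. This gives

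$$t=\omega\cdot\big(g(u_t)-g(u)\big)=o(t),$$

which is impossible.

Finally, (3.6) implies $\Delta_{a,b}(T\mathcal M)\neq0$. Apply Lemma 3.5, with $d$ in place of $j$, to the transpose of a bundle map $\mathcal M\times\mathbb R^d\to T\mathcal M$. Every such map has rank at most $d-2a$ somewhere. Theorem 3.3 i), whose proof below is independent of the present one, gives $\rho_1(\mathcal M)\le d-2a$. ∎

**Proof of Proposition 3.2.** i) The $j\times(j+r)$ matrices of rank $j-l$ form a submanifold of codimension $l(l+r)$. For $l>k$ this exceeds $j+r$. By Thom's transversality theorem, the smooth maps whose derivatives avoid all these submanifolds are dense.

ii) Let $u\in f^{-1}(K)$. In a chart at $u$, complete $f$ by the $r$ coordinates outside an admissible set. The resulting map has invertible Clarke Jacobian, so it is a local homeomorphism. Thus $f$ is a topological submersion near $f^{-1}(K)$. As $\mathcal M$ is compact, $f$ is a proper topological submersion over some open set $\Omega\supset K$. Hence it is a fibre bundle over each component of $\Omega$ [12, Essay II, §1].

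Each fibre $F$ is a compact manifold of dimension at most $3$. It is therefore smoothable, and $\mathrm{Diff}(F)\to\mathrm{Homeo}(F)$ is a weak homotopy equivalence. This is classical in dimensions up to $2$, and is due to Cerf and Hatcher in dimension $3$ (see [8]). So the bundle is topologically isomorphic to a smooth bundle, whose smooth structure we transport to $f^{-1}(\Omega)$. ∎

**Proof of Theorem 3.3.** For an atlas $(W_\beta,\psi_\beta)$, $\beta=1,\dots,L$, we denote by $(\lambda_\beta)$ a continuous partition of unity with $\operatorname{supp}\lambda_\beta$ a compact subset of $W_\beta$.

i) Suppose that $\Phi:\mathcal M\times\mathbb R^d\to T\mathcal M$ has rank at least $j$. By compactness there is $\delta>0$ such that, at each $u$, some block $\Phi(u)_I$ of $j$ columns has least singular value at least $2\delta$. Take the atlas of Lemma 2.4. Given $u$, choose a smooth map $f$ such that $Df(u)$ is a left inverse of $\Phi(u)_I$ of norm at most $1/(2\delta)$. Every $P\in\partial^{\mathcal M}f(u)$ then satisfies $\|P_I-\mathrm{Id}\|\le1/2$. Hence $\rho_1(\mathcal M)\ge j$.

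Conversely, take an atlas which realizes $j=\rho_1(\mathcal M)$, and put

$$\mathcal H(u):=\sum_\beta\lambda_\beta(u)\,\partial(\psi_\beta^{-1})(\psi_\beta(u))\subset\operatorname{Hom}(\mathbb R^d,T_u\mathcal M). \tag{3.7}$$

This multifunction has compact graph and non-empty convex values. Let $f$ be regular at $u$.

- If $f$ is $C^1$, then $Df(u)\mathcal H(u)\subset\partial^{\mathcal M}f(u)$.
- If the charts are $C^1$, then $\mathcal H(u)$ is a single linear map, and $\partial f(u)\mathcal H(u)\subset\partial^{\mathcal M}f(u)$.

In either case every element of $\mathcal H(u)$ has rank at least $j$. Theorem 2.3 gives a continuous bundle map with the same property.

Square matrices of corank $l$ have codimension $l^2$. A generic bundle map therefore has corank at most $\lfloor\sqrt d\rfloor$, which gives the stated inequality.

ii) Apply Theorem 3.1 (A) with $r=0$ and $j=d=4a^2+3a+1$. Here $\lfloor\sqrt d\rfloor=2a$, so the claim follows from Theorem 3.1 iv) and part i).

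iii) Fix an atlas which realizes $\rho(\mathcal M)=d$. The linear maps in (3.7) need not exist now, so we compose translations in the charts instead.

Let $\mathcal P$ be the compact set of pairs $(u,\mu)$, where $\mu$ is a probability vector with $\mu_\beta=0$ whenever $u\notin\operatorname{supp}\lambda_\beta$. For $(u,\mu)\in\mathcal P$ and $v\in\mathbb R^d$, put $u_0=u$ and

$$u_\beta:=\psi_\beta^{-1}\big(\psi_\beta(u_{\beta-1})+\mu_\beta v\big),\qquad e(u,\mu,v):=u_L, \tag{3.8}$$

where $u_\beta:=u_{\beta-1}$ if $\mu_\beta=0$. For $v$ in a fixed small ball, $e$ is defined and continuous, and $|u_\beta-u|=O(|v|)$ uniformly.

We claim that there is $\epsilon>0$ such that

$$e(u,\mu,v)\ne u\qquad\text{for all }(u,\mu)\in\mathcal P,\quad0<|v|\le\epsilon . \tag{3.9}$$

By compactness it suffices to prove this for $u$ near a given point $\bar u$. Let $f:\mathcal M\to\mathbb R^d$ be regular at $\bar u$. The compact convex set $\partial^{\mathcal M}f(\bar u)$ has an open convex neighbourhood $\mathcal A$ consisting of invertible matrices. For $u$ near $\bar u$, the inequality $\mu_\beta>0$ forces $\bar u\in\operatorname{supp}\lambda_\beta\subset W_\beta$. For such $\beta$ and small $v$, upper semicontinuity and the mean value theorem give

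$$f(u_\beta)-f(u_{\beta-1})=\mu_\beta A_\beta v,\qquad A_\beta\in\mathcal A .$$

Summing, we obtain $f(e(u,\mu,v))-f(u)=\big(\sum\mu_\beta A_\beta\big)v\ne0$. This proves (3.9).

Identify $\mathcal M$ with $\mathcal M'$, choose a Riemannian metric, and decrease $\epsilon$ if necessary. For $v\in S^{d-1}$, let $\sigma(u,v)$ be the unit vector in the direction of $\exp_u^{-1}e(u,\lambda(u),\epsilon v)$.

Fix $u$, and move the weights linearly from $\lambda(u)$ to a vertex $\beta$ with $\lambda_\beta(u)>0$. By (3.9), $\sigma(u,\cdot)$ is homotopic to the direction of

$$v\mapsto\exp_u^{-1}\psi_\beta^{-1}\big(\psi_\beta(u)+\epsilon v\big).$$

This formula embeds the unit ball and sends $0$ to $0$, so $\sigma(u,\cdot)$ has degree $\pm1$. By Dold's theorem [5], a fibre-preserving map which is a homotopy equivalence on every fibre is a fibre homotopy equivalence. Thus $\sigma$ is a fibre homotopy trivialization.

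When $\mathcal M'=S^d$, we conclude by a classical argument (compare [18]). The map

$$\big(u,(\cos\theta,\,v\sin\theta)\big)\mapsto u\cos\theta+\sigma(u,v)\sin\theta,\qquad0\le\theta\le\pi,$$

from $S^d\times S^d$ to $S^d$ has bidegree $(1,\pm1)$. By Adams's theorem [1], such a map exists only for $d=1,3,7$. These three spheres are parallelizable, so i) gives $\rho(S^d)=d$ for them. For every $d$, the orthogonal projection of a fixed hyperplane of $\mathbb R^{d+1}$ to $T_uS^d$ has rank at least $d-1$. Hence $\rho(S^d)\ge\rho_1(S^d)\ge d-1$. ∎

**Remark 3.6** *The examples also fit [19, Theorem 3.2] with a convex parameter set. Take $c(u,x)=f(u)-x$, let $X$ be the ball of radius $\varepsilon/2$ about $0$, and let $C$ be the closed $\varepsilon/2$-neighbourhood of $N$. If $\sup|g-f|\le\varepsilon/2$, the degenerate point of Theorem 3.1 ii) is feasible at $x=0$ for the system defined by $g$. The smallest case of the theorem has $d=j=23$ and loses four units of rank.*

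**Remark 3.7** *We do not know whether the loss can persist in every smooth structure when $r=4$. Nor do we know whether $\rho(\mathcal M)=d$ forces $\mathcal M$ to be homeomorphic to a parallelizable smooth manifold, or whether $d-\rho(\mathcal M)$ can be arbitrarily large.*

## 4 The Construction of the Fibrations

Case (A) of Theorem 3.4 is based on the following proposition. The bundle over a single Moore space is essentially Milnor's [17]. We choose the prime, the dimension and the number of factors so that the matrix in (2.3) is diagonal and its determinant survives in the top dimension.

**Proposition 4.1** *Let $2\le a\le b$. There exist an odd prime $\ell$, a compact connected polyhedron $Z\subset\mathbb R^{4ab+3a}$ and an oriented vector bundle $\xi$ over $Z$, such that $\xi$ is stably trivial as a PL microbundle and $\Delta_{a,b}(\xi)\neq0$ in $H^{4ab}(Z;\mathbb F_\ell)$.*

**Proof of Proposition 4.1.** The number $2b-1$ is odd and at least $3$. By the Bang–Zsigmondy theorem, there is an odd prime $\ell$ modulo which $2$ has order exactly $2b-1$. Then $2(2b-1)$ divides $\ell-1$, so

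$$\ell\mid2^{2b-1}-1,\qquad\ell\ge4b-1 . \tag{4.10}$$

Let $\gamma$ generate $\pi_{4b}(BO)$, and let $m$ be the order of its image in $\pi_{4b}(BG)$. Since $2\ell-3\ge8b-5>4b-1$, Proposition 2.6 shows that $\ell\nmid m$. The class $m\gamma$ lifts to $\pi_{4b}(G/O)$. By Proposition 2.6 and (4.10), the image of this lift in $\pi_{4b}(G/PL)$ is divisible by $\ell$. Hence so is the image of $m\gamma$ in $\pi_{4b}(BPL)$.

Let $Z_0$ be the Moore space obtained by attaching a $4b$-cell to $S^{4b-1}$ by a map of degree $\ell$. Let $\kappa:Z_0\to S^{4b}$ collapse $S^{4b-1}$, and put $\xi_0:=\kappa^*(m\gamma)$. The map $\kappa$ followed by a map of degree $\ell$ is null-homotopic. Therefore $\xi_0$ is stably PL trivial.

On the other hand, $\kappa^*$ is an isomorphism on $H^{4b}(\,\cdot\,;\mathbb F_\ell)$, and $\ell$ does not divide $2m(2b-1)!$. Thus the total Pontryagin class of $\xi_0$ is

$$1+x,\qquad0\ne x\in H^{4b}(Z_0;\mathbb F_\ell),\qquad x^2=0 .$$

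We may take $Z_0$ to be the $(4b-2)$-fold suspension of a two-dimensional polyhedron. The latter embeds in $\mathbb R^5$, so $Z_0$ embeds in $\mathbb R^{4b+3}$.

Put $Z:=Z_0^a\subset\mathbb R^{4ab+3a}$ and $\xi:=\xi_0\times\dots\times\xi_0$. This bundle is stably PL trivial. Its total Pontryagin class is $\prod_{i=1}^a(1+x_i)$, where $x_i$ is the copy of $x$ on the $i$-th factor. The indices in (2.3) lie strictly between $0$ and $2b$, and in this range only $p_b(\xi)$ is non-zero. Consequently

$$\Delta_{a,b}(\xi)=(x_1+\dots+x_a)^a=a!\;x_1\cdots x_a . \tag{4.11}$$

This is non-zero by the Künneth formula, because $a<\ell$. ∎

**Proof of Theorem 3.4.** If $N$ is a compact hypersurface in $\mathbb R^j$, then rotation about a hyperplane disjoint from $N$ embeds $N\times S^1$ in $\mathbb R^{j+1}$. Replacing $q$ by $q\times\mathrm{id}_{S^1}$ preserves i) and ii). It is therefore enough to treat the smallest value of $j$ in each case. We shall use the fact that $TN$ is stably trivial.

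**Case (A), $j=4ab+3a+1$.** Take $Z\subset\mathbb R^{j-1}$ and $\xi$ from Proposition 4.1. Let $\Omega$ be an open neighbourhood of $Z$ which retracts onto it. Choose a smooth function $\varphi$ on $\mathbb R^{j-1}$ which equals $1$ on $Z$, equals $-1$ outside a compact subset of $\Omega$, and has $0$ as a regular value. Let $N$ be the component of

$$\{(y,t)\in\mathbb R^{j-1}\times\mathbb R:\ t^2=\varphi(y)\}$$

which contains $Z\times\{1\}$. It is a compact smooth hypersurface, and it retracts onto this copy of $Z$.

The pull-back $\xi'$ of $\xi$ to $N$ is stably PL trivial. It satisfies $\Delta_{a,b}(\xi')\ne0$, since it restricts to $\xi$ on $Z$. Triangulate $N$ smoothly. Its tangent microbundle is stably trivial, hence stably PL isomorphic to $\xi'$. By Theorem 2.5, the same PL manifold has a second smoothing $N'$, with $TN'$ stably isomorphic to $\xi'$. The identity $N'\to N$ is bi-Lipschitz.

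Put $E:=N'\times(S^1)^r$, and let $q$ be the projection followed by this identity. Both i) and ii) hold.

**Case (B), $j=4ab+1$.** We construct in turn the base, the fibration, and the smooth structure on the total space.

*The base.* Let $Y$ be the homotopy pull-back of

$$BSPL(r)\longrightarrow BSPL\longleftarrow BSO .$$

It carries an oriented PL microbundle $\zeta$ of rank $r$ and a stable oriented vector bundle $\xi$, which are stably PL isomorphic. The fibre of $Y\to BSPL(r)$ is $PL/O$. By Proposition 2.6, $Y$ is connected and has the rational cohomology of $BSPL(r)$. Theorem 2.7 gives

$$\Delta_{a,b}(\xi)\ne0\quad\text{in }H^{j-1}(Y;\mathbb Q).$$

The Hurewicz homomorphism of $SY$ is rationally surjective. Hence there is a map $\Gamma:S^j\to SY$ whose homology class, regarded in $H_{j-1}(Y;\mathbb Q)$, pairs non-trivially with $\Delta_{a,b}(\xi)$.

Let $t:SY\to[-1,1]$ be the suspension coordinate. Choose a smooth function $t'$ on $S^j$ with $|t'-t\circ\Gamma|<1/4$ and with $0$ as a regular value. Then $\Gamma$ maps $\{t'\ge0\}$ and $\{t'\le0\}$ into the cones $\{t>-1/2\}$ and $\{t<1/2\}$. The intersection of these cones projects onto $Y$, so we obtain a map from the hypersurface $\{t'=0\}$ to $Y$. By naturality of the Mayer–Vietoris sequence, it represents the above homology class up to sign.

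Some component $N$ of $\{t'=0\}$ therefore satisfies

$$\langle\Delta_{a,b}(\xi),[N]\rangle\ne0, \tag{4.12}$$

where we keep the names $\xi$ and $\zeta$ for the pull-backs to $N$. By stereographic projection, $N$ is a hypersurface in $\mathbb R^j$.

*The fibration.* Triangulate $N$ smoothly. Let $q:E\to N$ be a PL bundle with fibre $S^r$ and a section $s$, whose germ along $s$ is $\zeta$. The total space is a compact connected PL manifold. Let $\tau$ be its stable tangent microbundle.

The manifold $E$ is the boundary of a PL disc bundle $\hat E\to N$, so $\tau$ is the restriction of the stable tangent microbundle of $\hat E$. The projection $\hat E\to N$ is a homotopy equivalence. It follows that $\tau\cong q^*\alpha$ for some stable PL microbundle $\alpha$ over $N$. Restricting to the section, we find, stably,

$$\alpha\cong s^*\tau\cong TN\oplus\zeta\cong\xi . \tag{4.13}$$

*The smooth structure.* By (4.13) and Theorem 2.5, $E$ has a compatible smooth structure in which $TE$ is stably isomorphic to $q^*\xi$. In particular, $E$ is orientable. Since $s^*q^*$ is the identity, (4.12) implies $\Delta_{a,b}(TE)\ne0$. The local trivializations of $q$ are PL homeomorphisms, so they are locally bi-Lipschitz for the smooth structures on $E$ and $N$. This gives i) and ii). ∎

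**Proof of Lemma 3.5.** We include the standard argument. Adding to $V$ a trivial summand on which the bundle map vanishes, we may assume that $d=j+2(b-a)$. If $j$ is odd, we also add the identity map of a trivial line bundle. The corank and the Pontryagin classes are unchanged, and we now have

$$j=2(k+a),\qquad d=2(k+b)$$

for some $k\ge0$.

Let $\mathrm{Gr}$ be the Grassmannian of $2a$-planes in $\mathbb R^j$, with tautological bundle $S$. The transposed map $\mathbb R^j\to V$ has kernel of dimension less than $2a$ at every point, so it vanishes on no such plane. Its restriction is therefore a nowhere zero section of $\operatorname{Hom}(S,V)$ over $\Sigma\times\mathrm{Gr}$. This bundle is orientable, since both ranks are even, and its Euler class must vanish.

Write formally

$$p(V)=\prod_{t=1}^{k+b}(1+X_t),\qquad p(S)=\prod_{s=1}^{a}(1+Y_s).$$

By the splitting principle and the dual Cauchy identity, the Euler class equals, up to sign,

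$$\prod_{s,t}(X_t-Y_s)=\sum_\lambda(-1)^{|\lambda|}\,s_\lambda(Y)\,\det\big(p_{\hat\lambda_s-s+t}(V)\big)_{1\le s,t\le a}. \tag{4.14}$$

Here $\lambda$ runs over the partitions with $k+b\ge\lambda_1\ge\dots\ge\lambda_a\ge0$, the function $s_\lambda$ is the Schur polynomial, and $\hat\lambda_s=k+b-\lambda_{a+1-s}$.

In characteristic different from $2$, the cohomology of $\mathrm{Gr}$ is generated by the Pontryagin classes of $S$ and $S^\perp$, subject only to $p(S)p(S^\perp)=1$. Hence the classes $s_\lambda(Y)$ with $\lambda_1\le k$ form a basis, and the others vanish. In (4.14), the coefficient of the basis element with $\lambda=(k,\dots,k)$ is $\pm\Delta_{a,b}(V)$. By the Künneth formula, this coefficient is zero. ∎
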